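# Lower bounds for the exponential Euler–Maruyama method for diffusions of covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bui, Pokern and Dellaportas simulate diffusions of $n\times n$ covariance matrices under the Affine-Invariant metric by sending drift and Gaussian noise together through the exponential map. We establish limits of this method for $n\ge2$, step size $h$ and diffusivity $\sigma^2$. For the Ornstein–Uhlenbeck drift with rate $\theta$ it is transient for every $h$: after $k$ steps, the distance to the long-run mean is almost surely asymptotic to a positive multiple of $(1+\theta h)^k$. For any drift, the condition number has an infinite moment of order $3/(\sigma^2h)$ under every invariant law, and no invariant law exists if $n\sigma^2h\ge139$. Both bounds are optimal up to absolute constants. For fixed $n$, $\sigma$ and time horizon, joining two matrices whose relative log-condition number $D$ tends to infinity takes at least $(1-o(1))D/\log D$ equal steps, whatever the guiding term. The Brownian guided proposal attains this bound. If $\theta h<2$, a symmetric splitting of the matrix exponential avoids these restrictions.

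## 1 Introduction

We ask what the exponential adapted Euler–Maruyama method can achieve on $\mathcal{SP}(n)$, the cone of symmetric positive definite matrices. Our motivation is the Bayesian framework of M. N. Bui, Y. Pokern & P. Dellaportas [1] for Ornstein–Uhlenbeck (OU) diffusions under the Log-Euclidean (LE) and Affine-Invariant (AI) metrics. There the method generates both forward paths and imputed bridges. Its iterates are always positive definite, which makes it attractive near the boundary of the cone. For the LE metric it is a Gaussian autoregression in logarithmic coordinates, stable in every dimension when $0<\theta h<2$. It is natural to hope for a similar guarantee under the AI metric, perhaps after modifying the drift.

Instability of Euler's method is well understood in Euclidean space. G. O. Roberts & R. L. Tweedie [2] showed that a superlinear drift can make it transient for every step size. M. Hutzenthaler, A. Jentzen & P. E. Kloeden [3, 4] proved divergence of moments and repaired it by taming the drift.

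On manifolds, X. Cheng, J. Zhang & S. Sra [5] bound the error of the exponential method for Lipschitz drifts, with a step size that shrinks as the number of iterations grows. K. Bharath et al. [6] prove first-order weak bounds on compact manifolds. They also experiment on $\mathcal{SP}(n)$, discarding trajectories that leave a large ball, and leave the non-compact theory for future work.

The closest negative results we know concern strictly negative curvature. J. Armstrong & T. King [7] prove transience of uniformly elliptic chains with zero drift. The preprint [8] applies the hyperbolic law of cosines to stochastic gradient steps of bounded length with tangential noise. L. Hamilton & A. Moitra [9] show that order $r/\log r$ noisy gradient queries are needed to locate an unknown point at distance $r$ in the hyperbolic plane. In our setting the target is known and the drift may be arbitrarily strong. Moreover, $\mathcal{SP}(n)$ contains flat subspaces, so comparison with hyperbolic space is unavailable.

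We first prove that the discretized OU process is transient for every step size, with an exact rate (Theorems 1 and 2). We then locate the boundary of its stable region as $h\to0$ (Theorem 3). Next we allow every non-anticipating drift. We obtain bounds of optimal order on tails and step size (Theorem 4), and a bound with optimal constant on the number of imputed points (Theorem 5). To our knowledge these results are new.

The proofs rest on three observations. Noise tilts a long inward step, so that the step ends further out than it began. A single off-diagonal entry of the step limits how much the condition number can fall. Finally, an entropy comparison with Haar measure limits how well any drift can steer the eigenvectors of the step. All proofs are given in the Supplementary Material.

## 2 Riemannian geometry of one step

### 2.1 Preliminaries

Throughout, $n\ge2$, $d=n(n+1)/2$ and $N=n(n-1)/2$. For a symmetric matrix $A$, let $\lambda(A)$ be its vector of eigenvalues in decreasing order, and put $\omega(A)=\lambda_1(A)-\lambda_n(A)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The AI distance is
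$$d_{\rm AI}(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F .$$
It is invariant under congruences.

Fix $M\in\mathcal{SP}(n)$ and define
$$y(X)=\lambda\big(\log(M^{-1/2}XM^{-1/2})\big),\qquad \ell(X)=y_1(X)-y_n(X),\qquad \kappa(X)=e^{\ell(X)} .$$
Thus $\kappa$ is the condition number relative to $M$. It is large exactly when $X/\operatorname{tr}X$ is close to the boundary of the cone.

The OU diffusion has drift $\theta\,\mathrm{Log}_XM$ and diffusivity $\sigma^2$. Its invariant density with respect to Riemannian volume is proportional to $\exp\{-\theta d^2_{\rm AI}(X,M)/\sigma^2\}$. Under this law all moments of $\kappa$ are finite.

A *standard Gaussian matrix* is a symmetric matrix with independent centred Gaussian entries, of variance $1$ on the diagonal and $1/2$ above it. Put $\varepsilon=\sigma\sqrt h$. We study the method
$$X_{k+1}=X_k^{1/2}\exp(A_k+\varepsilon G_{k+1})\,X_k^{1/2}.\tag{1}$$
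All sequences are adapted to a filtration $(\mathfrak F_k)$, and $G_{k+1}$ is standard Gaussian and independent of $\mathfrak F_k$. The *drift step* $A_k$ is any $\mathfrak F_k$-measurable symmetric matrix. A vector field $b$ corresponds to $A_k=hX_k^{-1/2}b(X_k)X_k^{-1/2}$. The OU scheme [1, equation (14)] is
$$A_k=\theta hL_k,\qquad L_k=\log(X_k^{-1/2}MX_k^{-1/2}).\tag{2}$$
We write $\ell_k=\ell(X_k)$ and $\kappa_k=\kappa(X_k)$. Except when discussing invariant laws, we take $X_0$ deterministic.

Choose measurably a singular value decomposition $M^{-1/2}X_k^{1/2}=Q_1e^{Y/2}Q_2$, where $Y=\operatorname{diag}(y)$ and $y=y(X_k)$. Then $y'=y(X_{k+1})$ satisfies
$$y'=\lambda\big(\log(e^{Y/2}e^{W}e^{Y/2})\big),\qquad W=A+\varepsilon G,\tag{3}$$
where $A=Q_2A_kQ_2^T$ and $G=Q_2G_{k+1}Q_2^T$. Given $\mathfrak F_k$, the matrix $A$ is fixed and $G$ is standard Gaussian. Also $Q_2L_kQ_2^T=-Y$.

### 2.2 The change in the spectrum

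In the following lemmas $y$ and $y'$ are related by (3). We put $\ell=y_1-y_n$, $\ell'=y'_1-y'_n$ and
$$F(W)=\log (e^W)_{11}+\log (e^{-W})_{nn}.$$

**Lemma 1.** *Let $W$ be any symmetric matrix.*

1. *$-\omega(W)\le F(W)\le\ell'-\ell\le\omega(W)$.*
2. *For every $\beta\in(0,1]$,*
$$F(W)\ge\frac4{2-\beta}\log\frac{e\beta|W_{1n}|}4 .$$
3. *If $W=-cY+tI+H$ with $0\le c\le1$ and $t\in\mathbb R$, and if $a=c\ell$, then*
$$\ell'-\ell\le-a+4\log\Big(1+\tfrac12\|H\|e^{(a+\|H\|)/2}\Big).$$

The next lemma shows that a step with large $\omega(A)$ increases $\ell$, whatever its direction.

**Lemma 2.** *Let $W=A+\varepsilon G$ with $A$ fixed, and put $a=\omega(A)$. Then*
$$F(W)\ge a-4\log(1+a/\varepsilon)-\Xi,$$
*where $\Xi\ge0$ and $\mathbb Ee^{\Xi/8}$ is bounded by a constant depending only on $n$ and $\max(\varepsilon,1)$.*

To follow all the eigenvalues, write $W=O\operatorname{diag}(\lambda(W))O^T$ with $O$ orthogonal. Let $O_{[p]}$ be the upper left $p\times p$ block of $O$, and define
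$$\Lambda=-\sum_{p=1}^{n-1}\log\big\{(\det O_{[p]})^2\big\}\ \ge0,\qquad R(y)=\frac1N\sum_{i<j}(y_i-y_j).$$
Note that $\ell/N\le R(y)\le\ell$.

**Lemma 3.** *Let $W=A+\varepsilon G$ with $A$ fixed.*

1. *Almost surely $\|y'-y-\lambda(W)\|_\infty\le\Lambda$ and $R(y')-R(y)\ge R(\lambda(W))-2\Lambda/N$.*
2. *$\mathbb Ee^{\Lambda/4}\le C(1+\omega(A))^d$, where $C$ depends only on $n$ and $\varepsilon$.*
3. *With $\gamma=\mathbb ER(\lambda(W))$, we have $\mathbb E\Lambda\le4N\log\{4\gamma/(\varepsilon\sqrt n)\}$.*

Part 1 is the familiar approximate additivity of logarithmic singular values; see [10]. Part 3 supplies the dependence on dimension. The three lemmas are proved in Subsection S1.

## 3 Discretized processes on $\mathcal{SP}(n)$

### 3.1 Unbounded drifts and the Ornstein–Uhlenbeck class

The results of this subsection are proved in Subsection S2.

**Theorem 1.** *There is a finite $K=K(n,\varepsilon)$ with the following property. Suppose that, for some constant $r_*\ge0$, we have $\omega(A_k)\ge K$ whenever $\ell_k\ge r_*$. Then $\liminf_k\ell_k/k>0$ almost surely, and*
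$$\mathbb P(\ell_k<r_*\text{ for some }k)\le e^{-(\ell_0-r_*)/8}.\tag{4}$$
*For fixed $n$ and $\sigma$, one can take $K=(2+o(1))\log(1/h)$ as $h\to0$.*

The OU scheme has $\omega(A_k)=\theta h\ell_k$, so it is always transient. In fact, the factor $1-\theta h$ of mean reversion turns into $1+\theta h$.

**Theorem 2.** *Consider (1)–(2) with any $\theta,\sigma,h>0$ and any $X_0$. Almost surely*
$$(1+\theta h)^{-k}\,y(X_k)\longrightarrow y^\infty,$$
*where $y^\infty\ne0$ and $y^\infty_i=-y^\infty_{n+1-i}$ for all $i$. In particular, $d_{\rm AI}(X_k,M)\sim\|y^\infty\|_2(1+\theta h)^k$.*

The determinant gives no warning of this. Indeed, $\log\det(M^{-1}X_k)$ is exactly a Gaussian autoregression with coefficient $1-\theta h$.

We next find where the instability begins.

**Theorem 3.** *Consider (1)–(2) with $n,\theta,\sigma$ fixed and $h\to0$. Put $z^h_k=\theta h\ell_k/\log(1/h)$, and suppose that $z^h_0\to z_0\in[0,\infty)$. Let $z(t)$ solve*
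$$\dot z=\theta\,(|z-1|-1),\qquad z(0)=z_0 .$$
*Then, for every $T>0$, $\max_{k\le T/h}|z^h_k-z(kh)|\to0$ in probability. If $z_0>2$, then also $\mathbb P(z_k^h>2\text{ for all }k\ge0)\to1$.*

Without noise the limit would be $\dot z=-\theta z$. The method therefore reverts at the correct rate for $z\le1$, reverts too slowly for $1<z<2$, and moves outward for $z>2$. For $z_0<2$ we have $z(t)\to0$, so (4) shows that the constant $2$ in Theorem 1 cannot be lowered.

A Metropolis correction restores the invariant law but not geometric convergence.

**Corollary 1.** *Let $b$ be a measurable vector field such that $\omega(X^{-1/2}b(X)X^{-1/2})\to\infty$ as $\ell(X)\to\infty$, for example the OU drift. Let $\pi$ be a probability with positive density on $\mathcal{SP}(n)$. For every $h>0$, the Metropolis–Hastings chain for $\pi$ with proposal (1) has no spectral gap and is not geometrically ergodic.*

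**Remark 1.** These results do not conflict with [5]. The norm of the OU drift grows linearly, but the drift is not globally Lipschitz. The Hessian of $d^2_{\rm AI}(\cdot,M)$ has the unbounded eigenvalues $(y_i-y_j)\coth\{(y_i-y_j)/2\}$. The value $2$ given in Lemma 2 of the arXiv version of [1] holds only in flat directions. We do not use that lemma.

### 3.2 Arbitrary drifts

One might try to remove the problem by taming or redesigning the drift. The next theorem, proved in Subsection S3, shows how far this can go.

**Theorem 4.**

1. *For every choice of drift steps and every $\alpha>0$,*
$$\mathbb E[\kappa_{k+1}^\alpha\mid\mathfrak F_k]\ge\Big(\frac{e\alpha\sigma^2h}8\Big)^{2\alpha}\kappa_k^\alpha .$$
*Hence $\mathbb E\kappa^{3/(\sigma^2h)}=\infty$ under every invariant law.*
2. *If $n\sigma^2h\ge139$, then $\liminf_k\ell_k/k>0$ almost surely, for every choice of drift steps. In particular, no invariant law exists.*
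3. *Conversely, let $0<\theta h\le1$ and $n\sigma^2h\le2^{-12}$. Let $L_k^\circ$ be the traceless part of $L_k$, and use the tamed step*
$$A_k=\min(\theta h,2/\ell_k)\,L_k^\circ+\theta h\,\frac{\operatorname{tr}L_k}n\,I .\tag{5}$$
*Then (1) has an invariant law under which $\mathbb E\kappa^\alpha<\infty$ for $\alpha=2^{-12}/(\sigma^2h)$.*

Thus the largest step size at which some drift gives a stationary chain is of order $1/(n\sigma^2)$. When $n\sigma^2h\le2^{-12}$, the best attainable tail index of $\kappa$ is of order $1/(\sigma^2h)$, uniformly in $n$. Under the LE metric neither restriction is present.

Part 1 uses the mechanism by which multiplicative noise produces power tails, as in H. Kesten [11]. Part 2 is a geometric analogue of the uncertainty threshold principle of M. Athans, R. Ku & S. Gershwin [12].

**Remark 2.** For small steps and a moderate initial state, escape takes very long. Assume the conditions of part 3 and $\ell_0\le1/(\theta h)$. Then the schemes (2) and (5), driven by the same noise, agree for $k$ steps except with probability at most
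$$6k\exp\{-\alpha(1/(\theta h)-2)\}.$$
The forward simulation in [1] with $n=2$, $\sigma=1$, $\theta=1/2$, $h=10^{-4}$ and $k=10^6$ meets these conditions. The bound is then below $e^{-48000}$, so transience plays no role in that experiment.

## 4 Imputation of diffusion bridges

### 4.1 The number of imputed points

Data augmentation requires a path from $U$ at time $0$ to $V$ at time $T$, built in $m$ steps. In this section the reference point is $M=V$. We set $X_0=U$ and $D=\ell(U)$.

We consider the uniform grid and its image under the time change $t\mapsto t(2-t/T)$ used in [1]. On the latter, each step of (1) uses its own length in place of $h$. On the uniform grid, the guided proposal of [1] for a Brownian bridge is
$$A_k=L_k/(m-k),\qquad0\le k<m.\tag{6}$$

**Theorem 5.** *Fix $n,\sigma,T$ and $\eta\in(0,1)$, and let $D\to\infty$.*

1. *Suppose $m\le(1-\eta)D/\log D$. On either grid, uniformly over all choices of drift steps,*
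$$\mathbb P\Big(\min_{k\le m}\ell_k\le\eta D/2\Big)\le e^{-\eta D/16+o(D)}.$$
2. *Suppose $m\ge(1+\eta)D/\log D$. On the uniform grid, the proposal (6) satisfies $d_{\rm AI}(X_m,V)\to0$ in probability.*

Part 1 covers all OU parameters and all guiding terms, including the gradient of the exact log transition density. By part 2, no guiding term can improve on (6), to first order, in the number of equal steps needed to reach the observation.

### 4.2 A splitting that avoids the restrictions

The obstruction comes from placing drift and noise in the same exponential. Consider instead the symmetric splitting of G. Strang [13]:
$$X_{k+1}=X_k^{1/2}e^{A_k/2}\,e^{\varepsilon G_{k+1}}\,e^{A_k/2}X_k^{1/2}.\tag{7}$$
The matrices $e^{A/2}e^He^{A/2}$ and $e^{A+H}$ agree to second order, and they coincide if $A=0$ or $H=0$. They therefore differ by $O(h^2)$ when $A=O(h)$ and $H=O(\sqrt h)$.

**Proposition 1.** *For all $n$ and $\sigma$, and $0<\theta h<2$, the scheme (7) with drift step (2) has an invariant law under which all moments of $\kappa$ are finite. With drift step (6), it satisfies $d_{\rm AI}(X_m,V)=\varepsilon\|G_m\|_F$ for all $U$ and $V$.*

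Theorem 5 and Proposition 1 are proved in Subsection S4.

## 5 Discussion

Our bounds concern the discretization (1), not the continuous-time model. They matter when $n\sigma^2h$ is large, or when a single step is asked to reduce the condition number by a factor of about $1/h$ or more. In these regimes the splitting (7) is preferable. We have not optimized the constants in Theorem 4, and their best values remain open.

An extension to Cartan–Hadamard manifolds, including hyperbolic spaces, is suggested in [1]. Under strictly negative curvature the same instability occurs. We prove this in Subsection S5 with the hyperbolic law of cosines, the tool also used in [8].

**Proposition 2.** *Let $\mathcal M$ be a Cartan–Hadamard manifold of dimension at least $2$ with sectional curvature at most $-1$, and fix $o\in\mathcal M$. Let $b$ be a measurable vector field with $|b(x)|\to\infty$ as $d(o,x)\to\infty$. Put*
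$$X_{k+1}=\mathrm{Exp}_{X_k}\big(hb(X_k)+\varepsilon\xi_{k+1}\big),$$
*where $\xi_{k+1}$ is conditionally standard Gaussian in $T_{X_k}\mathcal M$. Then $\liminf_kd(o,X_k)/k>0$ almost surely, for all $h,\sigma>0$.*

In particular, the unadjusted geodesic Langevin algorithm on hyperbolic space is transient for every smooth, strongly geodesically convex potential and every step size.

## References

[1] M. N. Bui, Y. Pokern and P. Dellaportas. Inference for partially observed Riemannian Ornstein–Uhlenbeck diffusions of covariance matrices. arXiv:2104.03193.

[2] G. O. Roberts and R. L. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli* 2, 1996.

[3] M. Hutzenthaler, A. Jentzen and P. E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A* 467, 2011.

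[4] M. Hutzenthaler, A. Jentzen and P. E. Kloeden. Strong convergence of an explicit numerical method for SDEs with nonglobally Lipschitz continuous coefficients. *Ann. Appl. Probab.* 22, 2012.

[5] X. Cheng, J. Zhang and S. Sra. Efficient sampling on Riemannian manifolds via Langevin MCMC. arXiv:2402.10357.

[6] K. Bharath, A. Lewis, A. Sharma and M. V. Tretyakov. Sampling and estimation on manifolds using the Langevin diffusion. arXiv:2312.14882.

[7] J. Armstrong and T. King. Anomalous recurrence properties of Markov chains on manifolds of negative curvature. arXiv:2011.03827.

[8] A stability frontier for implicit Riemannian SGD in hyperbolic space. Preprint, arXiv:2612.08072.

[9] L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. *NeurIPS*, 2021.

[10] Y. Benoist and J.-F. Quint. *Random Walks on Reductive Groups*. Springer, 2016.

[11] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 1973.

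[12] M. Athans, R. Ku and S. Gershwin. The uncertainty threshold principle. *IEEE Trans. Automat. Control* 22, 1977.

[13] G. Strang. On the construction and comparison of difference schemes. *SIAM J. Numer. Anal.* 5, 1968.

[14] S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.

[15] G. W. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[16] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[17] G. O. Roberts and R. L. Tweedie. Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *J. Appl. Probab.* 38A, 2001.

## Supplementary material

We use the following classical facts.

**(F1)** If $g$ is standard normal, then $|\mu+sg|$ stochastically dominates $|sg|$ for all real $\mu,s$. Also
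$$\Gamma(x+\tfrac12)\ge\sqrt\pi\,(x/e)^x\qquad(x\ge0),$$
because equality holds at $0$ and the digamma function satisfies $\psi(x+\frac12)>\log x$. Consequently $\mathbb E|g|^q\ge(q/e)^{q/2}$ for $q>0$.

**(F2)** For a Haar orthogonal matrix $O$ and $0\le u<1/2$, the Gindikin–Karpelevich formula for $SL(n,\mathbb R)$ [14, Chapter IV, §6] reads
$$\mathbb E\prod_{p=1}^{n-1}|\det O_{[p]}|^{-2u}=\prod_{i<j}\frac{\mathrm B\big((j-i)(\frac12-u),\frac12\big)}{\mathrm B\big((j-i)/2,\frac12\big)} .$$
Here $\mathrm B$ is the beta function. Since $x\,\mathrm B(x,\frac12)$ is increasing, each factor is at most $2$ when $u=1/4$. Hence $\mathbb E_{\rm Haar}\,e^{\Lambda/4}\le2^N$.

**(F3)** By Weyl's integration formula and Mehta's integral [15, §§2.5 and 4.1], Frobenius volume on symmetric matrices is the image of $c_n\Delta(\lambda)\,d\lambda\,dO$ under $(\lambda,O)\mapsto O\operatorname{diag}(\lambda)O^T$. Here $\lambda$ is decreasing, $dO$ is Haar probability, and
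$$\Delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j),\qquad c_n=(2\pi)^{N/2}\prod_{j=1}^n\frac{\sqrt\pi}{\Gamma(j/2)} .$$

**(F4)** Each $\lambda_i$ is $1$-Lipschitz for the operator norm, hence also for the Frobenius norm. Moreover $\mathbb E\lambda_1(G)\le\sqrt{2n}$ [16]. The Gaussian Poincaré and concentration inequalities therefore give
$$\operatorname{Var}\lambda_i(A+\varepsilon G)\le\varepsilon^2,\qquad\mathbb Ee^{t\|G\|}\le2e^{t\sqrt{2n}+t^2/2}\quad(t\ge0).$$

### S1 Estimates for one step

**Proof of Lemma 1.** (1) The largest eigenvalue of a symmetric matrix is at least any diagonal entry. Applying this to $e^{Y/2}e^We^{Y/2}$ and to its inverse gives
$$e^{y_1'}\ge e^{y_1}(e^W)_{11},\qquad e^{-y'_n}\ge e^{-y_n}(e^{-W})_{nn}.$$
This is the middle inequality. The first follows from $(e^W)_{11}\ge e^{\lambda_n(W)}$ and $(e^{-W})_{nn}\ge e^{-\lambda_1(W)}$. The last follows from submultiplicativity of the operator norm.

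(2) Adding a multiple of $I$ to $W$ changes neither side. We may thus assume $(e^W)_{11}=(e^{-W})_{nn}=w$, where $w=e^{F(W)/2}$. For real $t$,
$$(e^t+w)(e^{-t}+w)\ge1+we^{|t|}\ge(we^{|t|})^\beta\ge w^\beta(e\beta|t|/2)^2 .$$
Apply this to each eigenvalue $\lambda_i$ of $W$ and use the Cauchy–Schwarz inequality:
$$\begin{aligned}|W_{1n}|&\le\sum_i|\lambda_i||O_{1i}||O_{ni}|\\&\le\frac{2w^{-\beta/2}}{e\beta}\Big(\sum_i(e^{\lambda_i}+w)O_{1i}^2\Big)^{1/2}\Big(\sum_i(e^{-\lambda_i}+w)O_{ni}^2\Big)^{1/2}=\frac4{e\beta}\,w^{1-\beta/2}.\end{aligned}$$
Taking logarithms proves the claim.

(3) We may assume $t=0$. Put $A=-cY$ and $\Phi=e^{-A/2}e^{W/2}$. Then
$$e^{Y/2}e^We^{Y/2}=e^{(1-c)Y/2}\,\Phi\Phi^T\,e^{(1-c)Y/2},$$
so $\ell'\le\ell-a+2\log\|\Phi\|+2\log\|\Phi^{-1}\|$. Differentiating $e^{-sA}e^{sW}$ and $e^{-sW}e^{sA}$ gives
$$\Phi-I=\int_0^{1/2}e^{-sA}He^{sW}\,ds,\qquad\Phi^{-1}-I=-\int_0^{1/2}e^{-sW}He^{sA}\,ds .$$
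Since $\omega(A)=a$, both integrands have norm at most $\|H\|e^{s(a+\|H\|)}$. The claim follows. ∎

**Proof of Lemma 2.** Write
$$W=\begin{pmatrix}W_{11}&w^T\\w&B\end{pmatrix}.$$
Let $v_j$ be orthonormal eigenvectors of $B$ with eigenvalues $b_j$, chosen as functions of $B$. Put $w_j=\langle w,v_j\rangle$ and $\zeta=\min_j|w_j|$. Given $B$, each $w_j$ is Gaussian with variance $\varepsilon^2/2$. Hence $Z=\min(1,\zeta/\varepsilon)$ satisfies $\mathbb P(Z\le t)\le2nt$ for $0<t<1$.

Almost surely all $w_j$ are nonzero, and then $\lambda_1=\lambda_1(W)>\max_jb_j$. The top eigenvector of $W$ is proportional to $(1,\sum_jw_jv_j/(\lambda_1-b_j))$. Put $t_j=w_j^2/(\lambda_1-b_j)>0$. The first row of the eigenvalue equation gives $\sum_jt_j=\lambda_1-W_{11}\le\omega(W)$. Therefore
$$O_{11}^{-2}=1+\sum_j\frac{t_j^2}{w_j^2}\le\Big(1+\frac{\omega(W)}\zeta\Big)^2\le\frac{(1+a/\varepsilon)^2(1+2\|G\|)^2}{Z^2},$$
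where we used $|\omega(W)-a|\le2\varepsilon\|G\|$.

The same argument, applied to $-W$ and the last coordinate, bounds $O_{nn}^{-2}$ with a variable $Z'$ in place of $Z$. Since
$$F(W)\ge\omega(W)+\log O_{11}^2+\log O_{nn}^2,$$
the lemma holds with
$$\Xi=2\varepsilon\|G\|+4\log(1+2\|G\|)-2\log Z-2\log Z'.$$
Both $\mathbb EZ^{-3/4}$ and $\mathbb E(Z')^{-3/4}$ are bounded in terms of $n$. Hölder's inequality with three factors and (F4) now bound $\mathbb Ee^{\Xi/8}$. ∎

**Proof of Lemma 3.** Write $\lambda=\lambda(W)$. Its entries are almost surely distinct.

(1) Put $s_p(y)=y_1+\dots+y_p$. The $p$th exterior power of $e^{Y/2}e^We^{Y/2}$ has norm $e^{s_p(y')}$. By submultiplicativity this is at most $e^{s_p(y)+s_p(\lambda)}$. It is at least the diagonal entry at $e_1\wedge\dots\wedge e_p$, and by the Cauchy–Binet formula that entry is at least $e^{s_p(y)+s_p(\lambda)}(\det O_{[p]})^2$.

Thus $\delta_p=s_p(y)+s_p(\lambda)-s_p(y')$ satisfies $\delta_p\ge0$ and $\sum_{p<n}\delta_p\le\Lambda$. Also $\delta_0=\delta_n=0$. The two claims follow from
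$$y_i'-y_i-\lambda_i=\delta_{i-1}-\delta_i,\qquad NR(y)=2\sum_{p<n}s_p(y)-(n-1)s_n(y).$$

(2) Adding a multiple of $I$ to $A$ leaves $O$ unchanged. We may therefore assume $\operatorname{tr}A=0$, so that $\|A\|_F\le\sqrt n\,\omega(A)$. The density of $W$ is at most
$$(2\pi\varepsilon^2)^{-d/2}\exp\{-(\|W\|_F-\|A\|_F)^2/(2\varepsilon^2)\}.$$
In polar coordinates, this function has integral at most $C(1+\|A\|_F)^d$. It is invariant under orthogonal conjugation, so after normalization it gives Haar distributed eigenvectors. Now apply (F2).

(3) Give the columns of $O$ independent uniform signs, which does not affect $\Lambda$. Let $\mathcal I$ be the relative entropy of the law of $(\lambda,O)$ with respect to the product of the law of $\lambda$ and Haar measure. Write $\mathrm{Ent}$ for differential entropy. By (F3),
$$\mathcal I=\log c_n+\mathbb E\log\Delta(\lambda)-\mathrm{Ent}(W)+\mathrm{Ent}(\lambda).$$
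All terms are finite, because $\Delta^2$ is a nonzero polynomial in $W$, and $\lambda$ has bounded density and finite variance.

We have $\mathrm{Ent}(W)=\frac d2\log(2\pi e\varepsilon^2)$. By (F4) and the maximal entropy property of the normal law, $\mathrm{Ent}(\lambda)\le\frac n2\log(2\pi e\varepsilon^2)$. Jensen's inequality gives $\mathbb E\log\Delta\le N\log\gamma$. Finally, (F1) and convexity of $x\log x$ give
$$\log c_n-\frac N2\log(2\pi e)\le-\frac N2-\sum_{j=1}^{n-1}\frac j2\log\frac j{2e}=-\sum_{j=1}^{n-1}\frac j2\log\frac j2\le-\frac N2\log\frac n4 .$$
Since $d-n=N$, these estimates yield $\mathcal I\le N\log\{2\gamma/(\varepsilon\sqrt n)\}$. The variational inequality for relative entropy and (F2) now give
$$\tfrac14\mathbb E\Lambda\le\mathcal I+\log\mathbb E_{\rm Haar}\,e^{\Lambda/4}\le N\log\frac{4\gamma}{\varepsilon\sqrt n}.\qquad∎$$

### S2 Transience for unbounded drifts

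We use a standard supermartingale criterion.

**Lemma S1.** *Let $(r_k)$ be nonnegative and adapted. Suppose that, for some $u>0$, $q\in(0,1)$ and $r_*\ge0$,*
$$\mathbb E[e^{-u(r_{k+1}-r_k)}\mid\mathfrak F_k]\le q\quad\text{on }\{r_k\ge r_*\}.$$
*Then $\mathbb P(r_j<r_*\text{ for some }j\ge k\mid\mathfrak F_k)\le e^{-u(r_k-r_*)}$. Suppose also that either $r_*=0$, or $\mathbb P(r_{k+1}\ge r_k+1\mid\mathfrak F_k)\ge p>0$ for all $k$. Then $\liminf_kr_k/k>0$ almost surely.*

**Proof.** The process $(e^{-ur_j})_{j\ge k}$, stopped when $r_j<r_*$, is a supermartingale. Optional stopping gives the first claim.

Let $E$ be the event that $r_j\ge r_*$ for all large $j$. It is certain if $r_*=0$. Otherwise the first claim gives $\mathbb P(E\mid\mathfrak F_k)\ge p^{\lceil r_*\rceil+1}(1-e^{-u})$ for every $k$. Lévy's zero–one law then gives $\mathbb P(E)=1$.

Put $v=u^{-1}\log(1/q)>0$. The process
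$$\exp\Big\{-u\sum_{j<k}(r_{j+1}-r_j-v)\mathbf 1_{\{r_j\ge r_*\}}\Big\}$$
is a nonnegative supermartingale, so it is almost surely bounded. On $E$ this implies $r_k\ge vk-O(1)$. ∎

**Proof of Theorem 1.** Put $a=\omega(A_k)$. Lemmas 1(1) and 2 give
$$\mathbb E[e^{-(\ell_{k+1}-\ell_k)/8}\mid\mathfrak F_k]\le C(1+a/\varepsilon)^{1/2}e^{-a/8}.\tag{S1}$$
Choose $K$ so that the right side is at most $1/2$ for all $a\ge K$. For $\varepsilon\le1$ it is at most $C\varepsilon^{-1/2}(1+a)^{1/2}e^{-a/8}$, with $C$ depending only on $n$. We can therefore take $K=(4+o(1))\log(1/\varepsilon)=(2+o(1))\log(1/h)$.

By Lemma 1(2) with $\beta=1$, the event $|W_{1n}|\ge2$ forces $\ell_{k+1}-\ell_k\ge4\log(e/2)>1$. By (F1), its conditional probability is at least $\mathbb P(\varepsilon|g|\ge2\sqrt2)>0$. Lemma S1 with $u=1/8$ completes the proof. ∎

**Proof of Theorem 2.** Let $J$ be the involution $Jy=(-y_n,\dots,-y_1)$. In (3) we have $A=-\theta hY$, so $\lambda(A)=\theta hJy$. By Lemma 3(1),
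$$y(X_{k+1})=(I+\theta hJ)\,y(X_k)+\rho_k,\qquad\|\rho_k\|_\infty\le\Lambda_{k+1}+\varepsilon\|G_{k+1}\| ,$$
where $\Lambda_{k+1}$ is the value of $\Lambda$ at this step.

Lemma 3(2) and Markov's inequality give
$$\mathbb P\big(\Lambda_{k+1}>4d\log(1+\theta h\ell_k)+8\log k\big)\le Ck^{-2}.$$
Theorem 1 gives $\liminf\ell_k/k>0$. By (F4) and the Borel–Cantelli lemma, $\|\rho_k\|_\infty=O(\log\ell_k)$ almost surely. Here and below, implied constants may be random.

It follows that $\ell_{k+1}=(1+\theta h)\ell_k+O(\log\ell_k)$. Since $\ell_k\to\infty$, the sequence grows at least geometrically, and $\log\ell_k/\ell_k$ is summable over large $k$. Hence $(1+\theta h)^{-k}\ell_k$ has a finite positive limit. In particular, $\rho_k=O(k)$.

Put $y_k^\pm=\frac12(I\pm J)y(X_k)$. Then $y^\pm_{k+1}=(1\pm\theta h)y_k^\pm+O(k)$. Thus $(1+\theta h)^{-k}y_k^+$ converges. Also $(1+\theta h)^{-k}y_k^-\to0$, because $\max(1,|1-\theta h|)<1+\theta h$. The limit $y^\infty$ is fixed by $J$, and $y_1^\infty-y_n^\infty=\lim(1+\theta h)^{-k}\ell_k>0$. ∎

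**Proof of Theorem 3.** Take $h$ so small that $\theta h\le1$, $\varepsilon\le1$ and $\tau=\log(1/h)\ge4$. Put $a=\theta h\ell_k=\tau z_k^h$. Lemmas 1(1) and 2 give
$$\ell_{k+1}-\ell_k\ge\max\big\{-a-2\|G\|,\ a-4\log(1/\varepsilon)-4\log(1+a)-\Xi\big\}.$$
In Lemma 1(3), with $H=\varepsilon G$, the argument of the logarithm is at most $2\max(1,\varepsilon e^{a/2})e^{\|G\|}$. Hence
$$\ell_{k+1}-\ell_k\le\max\{-a,\ a-4\log(1/\varepsilon)\}+4\log2+4\|G\| .$$
Now $4\log(1/\varepsilon)=2\tau+O(1)$ and $\max(-a,a-2\tau)=\tau(|z^h_k-1|-1)$. Also $\log(1+a)\le\log(1+\tau)+z_k^h$. Therefore
$$\big|z^h_{k+1}-z^h_k-\theta h(|z^h_k-1|-1)\big|\le\frac{\theta h}\tau\big\{4\log(1+\tau)+4z^h_k+\Xi'_k\big\},$$
where $\Xi'_k\ge0$ has expectation bounded uniformly in $k$ and $h$.

Let $\bar z_k$ be the deterministic Euler approximation of the limiting equation, with step $h$ and $\bar z_0=z_0^h$. The right side of that equation is Lipschitz. Hence $\bar z_k$ is bounded for $k\le T/h$ and converges uniformly to $z(kh)$. The discrete Gronwall inequality gives
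$$\max_{k\le T/h}|z_k^h-\bar z_k|\le e^{2\theta T}\,\frac{\theta h}\tau\sum_{k\le T/h}\big\{4\log(1+\tau)+4\bar z_k+\Xi'_k\big\}.$$
The right side has expectation $O(\log\tau/\tau)$, which proves the convergence.

If $z_0>2$, put $r_*=(2+z_0)\tau/(2\theta h)$. For small $h$ we have $\theta hr_*\ge K$, and $\ell_0-r_*\to\infty$. The last claim follows from (4). ∎

**Proof of Corollary 1.** Let $P$ be the Metropolis–Hastings kernel and $S_r=\{\ell\ge r\}$. Then $\pi(S_r)>0$, and $\pi(S_r)\to0$ as $r\to\infty$. To leave $S_r$, the proposal must decrease $\ell$. By (S1) and Markov's inequality,
$$q_r=\sup_{X\in S_r}P(X,S_r^c)\longrightarrow0 .$$
The Dirichlet form of $\mathbf 1_{S_r}$ divided by its variance is at most $q_r/(1-\pi(S_r))$. Thus the spectral gap is zero. A reversible geometrically ergodic chain has a positive spectral gap [17], which gives the second claim. ∎

### S3 Bounds for arbitrary drifts

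**Proof of Theorem 4.** (1) Lemma 1 with $\beta=1$ gives $\kappa_{k+1}\ge\kappa_k(e|W_{1n}|/4)^4$. Given $\mathfrak F_k$, the entry $W_{1n}$ is Gaussian with variance $\varepsilon^2/2$. By (F1),
$$\mathbb E\big[(e|W_{1n}|/4)^{4\alpha}\mid\mathfrak F_k\big]\ge\Big(\frac{e^2}{16}\cdot\frac{\varepsilon^2}2\cdot\frac{4\alpha}e\Big)^{2\alpha}=\Big(\frac{e\alpha\varepsilon^2}8\Big)^{2\alpha}.$$
For $\alpha=3/\varepsilon^2$ this factor exceeds $1$. If $X_0$ and $X_1$ have the same law, then $\mathbb E\kappa_0^\alpha$, which is at least $1$, must be infinite.

(2) By Lemma 3(1), each increment of $R(y(X_k))$ is at least $\xi=R(\lambda(W))-2\Lambda/N$. Condition on $\mathfrak F_k$, so that $A$ is fixed. Lemma 3(3) gives
$$\mathbb E\xi\ge\gamma-8\log\frac{4\gamma}{\varepsilon\sqrt n}\ge4\log\frac{e^2n\varepsilon^2}{1024}=:\mu ,$$
because the middle expression is minimized at $\gamma=8$. Since $1024/e^2<139$, we have $\mu>0$.

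It remains to obtain an exponential bound that is uniform in $A$. We have $R(\lambda(W))\ge(\omega(A)-2\varepsilon\|G\|)/N$. The Cauchy–Schwarz inequality and Lemma 3(2) give
$$\mathbb Ee^{-\xi/16}\le Ce^{-\omega(A)/(16N)}(1+\omega(A))^{d/2}.$$
This is at most $1/2$ when $\omega(A)\ge K_1$, for some $K_1=K_1(n,\varepsilon)$. For such $A$, Jensen's inequality gives $\mathbb Ee^{-u\xi}\le2^{-16u}$ whenever $0<u\le1/16$.

For $\omega(A)\le K_1$ we have $|\xi|\le K_1+2\varepsilon\|G\|+2\Lambda$, so $\mathbb Ee^{|\xi|/16}$ is uniformly bounded. Taylor's formula then gives $\mathbb Ee^{-u\xi}\le1-u\mu+C'u^2$ for $u\le1/32$.

Hence some $u>0$ satisfies $\sup_A\mathbb Ee^{-u\xi}<1$. Apply Lemma S1 to $R(y(X_k))$ with $r_*=0$, and use $\ell\ge R$.

(3) Here $\alpha\varepsilon^2=2^{-12}$, $\alpha\ge n\ge2$ and $\varepsilon\sqrt{2n}\le1/16$. With $H=\varepsilon G$, (F4) gives
$$\mathbb Ee^{t\|H\|}\le2e^{t/16+t^2\varepsilon^2/2}.\tag{S2}$$
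Condition on $\mathfrak F_k$, and put $\delta=\ell_{k+1}-\ell_k$ and $a=\min(\theta h\ell_k,2)$. Lemma 1 gives the two bounds
$$\delta\le a+2\|H\|,\qquad\delta\le-a+2\|H\|e^{(a+\|H\|)/2}.$$

Suppose first that $1\le a\le2$. If $\|H\|\le1/8$, the second bound gives $\delta\le-1/2$; by convexity it is enough to check $a=1$ and $a=2$. If $\|H\|>1/8$, the first bound gives $\delta\le2+64\|H\|-62/8$. Using (S2) with $t=64\alpha$,
$$\mathbb Ee^{\alpha\delta}\le e^{-\alpha/2}+2e^{\alpha(2-62/8+4+1/2)}\le e^{-1}+2e^{-2}<\tfrac23 .$$

If $a<1$, then $\ell_k<1/(\theta h)$. The first bound and (S2) with $t=2\alpha$ give $\mathbb Ee^{\alpha\delta}\le2e^{2\alpha}$.

Combining the two cases,
$$\mathbb E[\kappa^\alpha_{k+1}\mid\mathfrak F_k]\le\tfrac23\kappa_k^\alpha+C_0,\qquad C_0=2e^{\alpha(2+1/(\theta h))}.\tag{S3}$$
Thus $\sup_k\mathbb E\kappa_k^\alpha<\infty$. Moreover, $\log\det(M^{-1}X_k)$ is a Gaussian autoregression with coefficient $1-\theta h\in[0,1)$. Sets on which $\ell$ and $|\log\det|$ are both bounded are relatively compact, so the laws of $X_k$ are tight.

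The step (5) is continuous in $X_k$, so the chain is Feller. By the Krylov–Bogoliubov theorem, a weak limit point of the averaged laws is invariant. By Fatou's lemma, $\mathbb E\kappa^\alpha<\infty$ under this law. ∎

**Proof of Remark 2.** If $\ell_0\le1/(\theta h)$, then (S3) gives $\mathbb E\kappa_j^\alpha\le3C_0$ for the tamed chain and all $j$. By Markov's inequality,
$$\mathbb P\big(\ell_j>2/(\theta h)\big)\le6e^{-\alpha(1/(\theta h)-2)}.$$
The steps (2) and (5) coincide while $\ell_j\le2/(\theta h)$. Sum over $j<k$. ∎

### S4 Bridges and splitting

**Proof of Theorem 5.** (1) Let $h_1,\dots,h_m$ be the step lengths. They equal $T/m$ on the uniform grid and $h_k=T(2(m-k)+1)/m^2$ after the time change. Since $m!\ge(m/e)^m$, in both cases $\prod_kh_k\ge(T/(em))^m$.

Apply Lemma 1(2) with $\beta=\eta/2$, and put $u=(2-\beta)/8=(1-\eta/4)/4$. By (F1),
$$\mathbb E[e^{-u(\ell_k-\ell_{k-1})}\mid\mathfrak F_{k-1}]\le(e\beta/4)^{-1/2}\,\mathbb E\big[|W_{1n}|^{-1/2}\mid\mathfrak F_{k-1}\big]\le Ch_k^{-1/4}.$$
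The constant $C$ depends only on $\eta,\sigma,T$. We take $C\ge T^{1/4}$, so that every factor $Ch_k^{-1/4}$ is at least $1$. Iterating, and using Markov's inequality and a union bound, we obtain
$$\mathbb P\Big(\min_{k\le m}\ell_k\le\eta D/2\Big)\le\exp\Big\{-u(1-\eta/2)D+\tfrac14m\log m+O(m)\Big\}.$$
For large $D$ we have $m\log m\le(1-\eta)D$, and $m=o(D)$. The claim follows from
$$(1-\eta/4)(1-\eta/2)-(1-\eta)\ge\eta/4 .$$

(2) For large $D$ we have $m\log m\ge(1+\eta/2)D$. Define $\nu>0$ by $1-2\nu=(1+\eta/2)^{-1}$, and put $a_k=\ell_k/(m-k)$. Then $a_0\le(1-2\nu)\log m$.

Work on the event $\max_{k\le m}\|G_k\|\le\log m$, whose probability tends to $1$ by (F4). Recall that $\varepsilon=\sigma\sqrt{T/m}$. As long as $a_k\le(1-\nu)\log m$, Lemma 1(3) gives
$$\ell_{k+1}\le(m-k-1)a_k+\epsilon_m,\qquad\epsilon_m=Cm^{-\nu/2}\log m .$$
For $k<m-1$ this reads $a_{k+1}\le a_k+\epsilon_m/(m-k-1)$. The total increase is at most $\epsilon_m(1+\log m)$, which tends to $0$. By induction, $a_k\le(1-\nu)\log m$ for all $k<m$.

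The last step now gives $\ell_m\le\epsilon_m$. At that step $W=-Y+\varepsilon G$, so $\sum_iy_i(X_m)=\varepsilon\operatorname{tr}G_m\to0$. Hence $y(X_m)\to0$ on this event, which proves the claim. ∎

**Proof of Proposition 1.** Suppose $A_k=c_kL_k$, and put $Z_k=X_k^{1/2}e^{A_k}X_k^{1/2}$. By (3) with $W=-c_kY$,
$$d_{\rm AI}(Z_k,M)=|1-c_k|\,d_{\rm AI}(X_k,M).$$
Congruence by $X_k^{1/2}e^{A_k/2}$ maps $I$ to $Z_k$ and $e^{\varepsilon G_{k+1}}$ to $X_{k+1}$. Therefore $d_{\rm AI}(X_{k+1},Z_k)=\varepsilon\|G_{k+1}\|_F$.

For (6) we have $c_{m-1}=1$, so $Z_{m-1}=V$. This proves the second claim.

For (2), the triangle inequality gives
$$d_{\rm AI}(X_k,M)\le|1-\theta h|^kd_{\rm AI}(X_0,M)+\varepsilon\sum_{j=1}^k|1-\theta h|^{k-j}\|G_j\|_F .$$
Since $|1-\theta h|<1$, every exponential moment of the right side is bounded in $k$. Also $\ell\le\sqrt2\,d_{\rm AI}(\cdot,M)$. The Krylov–Bogoliubov theorem and Fatou's lemma give the first claim, as in Subsection S3. ∎

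### S5 Cartan–Hadamard manifolds

**Proof of Proposition 2.** Condition on $\mathfrak F_k$. Put $r=d(o,X_k)$, $r'=d(o,X_{k+1})$ and $v=hb(X_k)+\varepsilon\xi_{k+1}$. Let $\varphi$ be the angle between $v$ and the direction toward $o$, and let $v_\perp$ be the component of $v$ orthogonal to that direction. If $r=0$, use any fixed direction.

Comparison with the hyperbolic plane gives
$$\cosh r'\ge\cosh r\cosh|v|-\sinh r\sinh|v|\cos\varphi\ge\cosh(r+|v|)\sin^2(\varphi/2).$$
Since $\sin^2(\varphi/2)\ge\frac14\sin^2\varphi$, it follows that
$$e^{r'-r}\ge\frac{e^{|v|}\,|v_\perp|^2}{8|v|^2}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb Ee^{-(r'-r)/8}\le8^{1/8}\big(\mathbb E\,|v|^{1/2}e^{-|v|/4}\big)^{1/2}\big(\mathbb E|v_\perp|^{-1/2}\big)^{1/2}.$$
As the dimension is at least $2$, $|v_\perp|$ dominates the absolute value of a Gaussian coordinate of variance $\varepsilon^2$. The last factor is thus bounded, by (F1). The middle factor tends to $0$ as $|b(X_k)|\to\infty$. Hence the expectation is at most $1/2$ for all sufficiently large $r$.

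Finally, $e^t/t^2\ge e^2/4$ for $t>0$. The event $|v_\perp|\ge4$ therefore forces $r'-r\ge\log(e^2/2)>1$, and its probability is at least $\mathbb P(\varepsilon|g|\ge4)>0$. Lemma S1 completes the proof. ∎
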